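\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{E_{\frac{\beta}{2}}}
\newcommand{\Ep}{E_{\frac{\alpha}{2}}}

\title{On a sharp uncertainty relation for escort distributions of conjugate
orders, and a characterization of Gaussian wave functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercher derived uncertainty relations for escort distributions from
generalized Cram\'er-Rao inequalities. They depend on conjugate exponents
$1<\alpha\le2\le\beta$ and on an entropic index $q$. They are not sharp for
$\alpha<2$, and he asked for optimal constants and extremal functions.
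For $q=1$ and second moments, we obtain a sharp relation between the densities
proportional to $|\psi|^\beta$ and $|\hat\psi|^\alpha$, in every dimension $n$
and with no symmetry assumption. It is saturated only by Gaussians, and it
contains both the Heisenberg and the Babenko-Beckner inequalities. When
$\beta>2+4/n$, the bound is optimal for each value of the Hausdorff-Young ratio
of $\psi$. The proof rests on a Cram\'er-Rao type inequality, obtained by
lifting the wave function to dimension $n+2$. For the moments of orders $\alpha$
and $\beta$ in Bercher's original relation, again with $q=1$, we improve the
constant for all $1<\alpha<2$, and we find the exact asymptotics of the optimal
constant as $\alpha\to1$ with $n$ fixed and as $n\to\infty$ with $\alpha$ fixed.
\end{abstract}

\section{Introduction}

Gaussian functions saturate two classical inequalities of Fourier analysis.
The Heisenberg inequality bounds the second moments of $|\psi|^2$ and
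$|\hat\psi|^2$, and the Babenko-Beckner inequality compares norms of $\psi$ and
$\hat\psi$ with conjugate exponents. We will show that both belong to a single
sharp inequality, which bears on the escort distributions of position and
momentum.

Throughout, $1<\alpha\le2$, $\alpha^{-1}+\beta^{-1}=1$, and
$\hat\psi(\xi)=\int e^{-2\pi i x.\xi}\psi(x)\dd x$. We write $\|x\|_p$ for the
$p$-norm of a vector and $\|f\|_{L^p}$ for that of a function. A wave function
$\psi$ is \emph{admissible} if it is the inverse Fourier transform of a nonzero
function $\hat\psi\in L^\alpha(\R^n)$. The Babenko-Beckner inequality
\cite{babenko,beckner} says that its \emph{Hausdorff-Young ratio}
\begin{equation}\label{eq:rho}
\rho=\rho[\psi]=\frac{\|\psi\|_{L^\beta}}{A^n\|\hat\psi\|_{L^\alpha}},
\qquad A=\left(\frac{\alpha^{1/\alpha}}{\beta^{1/\beta}}\right)^{1/2},
\end{equation}
lies in $(0,1]$. As in \cite{bercher}, $\Ex[.]$ and $\Ep[.]$ are the
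expectations with respect to the escort densities
$|\psi(x)|^\beta/\|\psi\|_{L^\beta}^\beta$ and
$|\hat\psi(\xi)|^\alpha/\|\hat\psi\|_{L^\alpha}^\alpha$.

Bercher \cite[Theorem 3]{bercher} obtained two families of uncertainty
relations, indexed by $\alpha$ and by an entropic index $q$. For $q=1$ the two
families coincide and read\footnote{The Babenko-Beckner constant is inverted in
the preprint version of \cite{bercher}, whose statement carries the factor
$A^{n/\beta}$ where the argument gives $A^{-n}$. We always compare with the
stronger, corrected form \eqref{eq:bercher}.}
\begin{equation}\label{eq:bercher}
\Pi[\psi]:=\Ex\big[\|x\|_\alpha^\alpha\big]^{\frac1\alpha}\,
\Ep\big[\|\xi\|_\beta^\beta\big]^{\frac1\beta}\ \ge\ \frac{n}{2\pi\beta}\,\rho .
\end{equation}
His proof bounds a generalized Fisher information by applying the
Babenko-Beckner inequality to the derivatives of $\psi$. These derivatives are
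never Gaussian, so something is lost whenever $\alpha<2$. The search for optimal
constants and extremal functions is proposed in the conclusions of
\cite{bercher}.

Uncertainty inequalities with weighted $L^p$ norms go back to Cowling and Price
\cite{cowling}; see the survey \cite{folland}. They have recently been extended
to wide ranges of exponents \cite{wigderson,tang,dias,huang}, by methods that do
not aim at optimal constants. The Babenko-Beckner inequality is also a sharp
relation between R\'enyi entropies \cite{bb}. It leads to bounds on the ordinary
moments of $|\psi|^2$ and $|\hat\psi|^2$ \cite{zozor}, which in general are not
attained. We know of no earlier sharp moment relation for the pair
$|\psi|^\beta$, $|\hat\psi|^\alpha$ with $1<\alpha<2$.

We now describe the results and the plan of the paper. The main result,
Theorem~\ref{thm:main} in section~\ref{sec:sharp}, is that every admissible
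$\psi$ satisfies
\begin{equation}\label{eq:main}
\Ex\big[\|x\|_2^2\big]\;\Ep\big[\|\xi\|_2^2\big]\ \ge\
\frac{n^2}{4\pi^2\alpha\beta}\,\rho^{\alpha},
\end{equation}
with equality if and only if $\psi(x)=c\,e^{-\gamma\|x\|_2^2}$, $\gamma>0$.
Equivalently, we have the sharp inequality of Cowling-Price type
\begin{equation}\label{eq:CP}
\|\psi\|_{L^\beta}^{\alpha+\beta}\ \le\ \frac{4\pi^2\alpha\beta}{n^2}\,A^{n\alpha}
\int\|x\|_2^2\,|\psi(x)|^\beta\dd x\int\|\xi\|_2^2\,|\hat\psi(\xi)|^\alpha\dd\xi .
\end{equation}
For $\alpha=2$ this is the Heisenberg inequality. The Babenko-Beckner
inequality, which the proof uses, is also contained in \eqref{eq:main}: applied
to the tensor powers of a Schwartz function, \eqref{eq:main} says that
$\rho^{m\alpha}$ stays bounded as $m\to\infty$. We also give a version for
covariance matrices. When $\beta>2+4/n$, an example shows that no larger
continuous function of $\rho$ can stand on the right of \eqref{eq:main}.

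In section~\ref{sec:constant} we return to \eqref{eq:bercher} itself. Write its
optimal constant as $n\kappa_n(\alpha)/(2\pi\sqrt{\alpha\beta})$, so that
\eqref{eq:bercher} means $\kappa_n(\alpha)\ge\sqrt{\alpha-1}$. We give a strictly
larger lower bound for each $1<\alpha<2$, and we prove that
\[
\lim_{\alpha\to1}\kappa_n(\alpha)=\sqrt{\frac2\pi}\quad(n\text{ fixed}),\qquad
\lim_{n\to\infty}\kappa_n(\alpha)=E[|Z|^\alpha]^{\frac1\alpha}E[|Z|^\beta]^{\frac1\beta}
\quad(\alpha\text{ fixed}),
\]
where $Z$ is a standard normal variable. In particular, the factor by which
\eqref{eq:bercher} can be improved is unbounded as $\alpha\to1$.

These results come from a Cram\'er-Rao type inequality, proved in
section~\ref{sec:CR} for $1/\alpha<q\le1+1/\alpha$. The idea is to differentiate
with respect to $x_1^2$ rather than $x_1$. For even functions this derivative
preserves Gaussians, and it is a Fourier transform in dimension $n+2$. For other
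functions it is singular at $x_1=0$. The lifting of section~\ref{sec:prelim}
removes this difficulty at no cost in the constant.

\section{Preliminary results}\label{sec:prelim}

We write $\check g$ for the inverse Fourier transform of $g$. By a Gaussian on
$\R^d$ we mean a function $c\exp(-\zeta.Q\zeta+b.\zeta)$, with $Q$ real and
positive definite, $b\in\mathbb{C}^d$ and $c\neq0$. We use three known results.
\begin{itemize}
\item[(B)] For $g\in L^\alpha(\R^d)$, one has
$\|\check g\|_{L^\beta}\le A^d\|g\|_{L^\alpha}$, with equality for Gaussians
\cite{beckner}.
\item[(L)] If $1<\alpha<2$, no other nonzero function gives equality \cite{lieb}.
\item[(C)] If $1<\alpha<2$, $\|g_j\|_{L^\alpha(\R)}=1$ and
$\|\check g_j\|_{L^\beta}\to A$, there are Gaussians $G_j$ with
$\|g_j-G_j\|_{L^\alpha}\to0$ \cite[Proposition 1.4]{christ}.
\end{itemize}
Result (C) is needed only for the limit $n\to\infty$ in
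section~\ref{sec:constant}.

Write $x=(s,z)\in\R\times\R^{n-1}$, so that $s=x_1$. Add a variable $w\in\R^2$,
and set
\[
\tau=\pi\|w\|_2^2,\qquad r=\|(s,w)\|_2=\sqrt{s^2+\tau/\pi}.
\]
A radial function of $w$ will be regarded as a function of $\tau$. Its integral
over $\R^2$ is then its integral over $\tau\in(0,\infty)$. The \emph{lift} of a
function $f$ on $\R^n$ is the function on $\R^{n+2}$ given by
\begin{equation}\label{eq:lift}
Lf(x,\tau)=\frac{r+s}{2r}\,f(r,z)+\frac{r-s}{2r}\,f(-r,z).
\end{equation}
In words, $f(.,z)$ is interpolated linearly between $-r$ and $r$, and the
interpolant is evaluated at $s$. The first lemma shows that the lift is
controlled by second moments, for all exponents at once.

\begin{lem}\label{lem:contraction}
For $p\ge1$ and any measurable weight $W\ge0$,
\begin{equation}\label{eq:contraction}
\iint W(r)\,|Lf(x,\tau)|^p\dd x\dd\tau\ \le\ 2\pi\int s^2\,W(|s|)\,|f(x)|^p\dd x .
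\end{equation}
If $W=1$, $p>1$ and the right side is finite, equality holds if and only if $f$
is even in $s$.
\end{lem}

\begin{proof}
The two coefficients in \eqref{eq:lift} are nonnegative and sum to one, so
$|Lf|^p\le L(|f|^p)$ by convexity. Each coefficient has mean $\frac12$ on the
sphere of radius $r$ in the variables $(s,w)\in\R^3$. Hence
\[
\iint W(r)L(|f|^p)\dd x\dd\tau
=\int\!\!\int_0^\infty4\pi r^2\,W(r)\,\frac{|f(r,z)|^p+|f(-r,z)|^p}{2}\dd r\dd z ,
\]
which is the right side of \eqref{eq:contraction}. For $p>1$ the function
$|.|^p$ is strictly convex on $\mathbb{C}$, so equality means that
$f(r,z)=f(-r,z)$ almost everywhere.
\end{proof}

The second lemma says that the inverse Fourier transform of the lift of
$\hat\psi$ is $-\partial_\tau L\psi$. For even functions this is the classical
relation between radial Fourier transforms in dimensions $1$ and $3$, see e.g.
\cite{grafakos}. For odd functions it is an instance of the Bochner-Hecke
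formula \cite[Chapter IV]{steinweiss}. The same splitting into two Hankel
transforms underlies the $L^2$ uncertainty principle of R\"osler and Voit
\cite{rosler}, and a passage from a half-line to $\R^3$ is used in \cite{lam}
for the $L^2$ inequality on orthants. What matters here is the convex
combination \eqref{eq:lift}, for which Lemma~\ref{lem:contraction} holds
together with $Lf(x,0)=f(x)$.

\begin{lem}\label{lem:fourier}
Let $\psi$ be admissible with $\int\xi_1^2|\hat\psi|^\alpha\dd\xi<\infty$, and let
$U$ be the inverse Fourier transform of $L\hat\psi$ on $\R^{n+2}$. Then $U$ is
radial in $w$,
\begin{equation}\label{eq:normU}
\|U\|_{L^\beta}\le A^{n+2}\|L\hat\psi\|_{L^\alpha}
\le A^{n+2}\Big(2\pi\int\xi_1^2|\hat\psi|^\alpha\dd\xi\Big)^{\frac1\alpha},
\end{equation}
and for almost every $(x,\tau)$,
\begin{equation}\label{eq:primitive}
L\psi(x,\tau)=\psi(x)-\int_0^\tau U(x,t)\dd t .
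\end{equation}
\end{lem}

\begin{proof}
The Fourier transform commutes with rotations of $w$, and \eqref{eq:normU}
follows from (B) and Lemma~\ref{lem:contraction}.

To prove \eqref{eq:primitive}, suppose first that $\hat\psi\in C_c^\infty$. The
Fourier transform in $z$ commutes with $L$, so we omit this variable. Put
$y=(s,w)$ and use polar coordinates in $\R^3$. After changing $(\xi,\omega)$
into $(-\xi,-\omega)$ in the term that contains $\hat\psi(-\xi)$, we get
\[
U(y)=\int_\R\xi^2\hat\psi(\xi)\int_{S^2}\frac{1+\omega_1}{2}\,
e^{2\pi i\xi\,\omega.y}\dd\omega\dd\xi .
\]
The image of $\mathrm{d}\omega$ under $\omega\mapsto t=\omega.y/r$ is
$2\pi\dd t$ on $[-1,1]$, and the mean of $\omega_1$ given $t$ is $ts/r$.
Therefore
\[
U(y)=-\frac1{4\pi}\int_{-1}^1\Big(1+\frac{ts}{r}\Big)\psi''(rt)\dd t .
\]
Let $\psi_e$ and $\psi_o$ be the even and odd parts of $\psi$. Direct
integration gives
\[
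\int_{-1}^1\psi''(rt)\dd t=\frac{2\psi_e'(r)}{r},\qquad
\int_{-1}^1t\,\psi''(rt)\dd t=2\,\frac{\mathrm{d}}{\mathrm{d}r}\frac{\psi_o(r)}{r},
\]
so that, with $s$ held fixed,
\[
U=-\frac{1}{2\pi r}\frac{\partial}{\partial r}\Big(\psi_e(r)+\frac sr\,\psi_o(r)\Big)
=-\partial_\tau L\psi .
\]
Since $L\psi(x,0)=\psi(x)$ for $s\ne0$, we obtain \eqref{eq:primitive}.

In general, take $\hat\psi_j\in C_c^\infty$ converging to $\hat\psi$ in
$L^\alpha((1+\xi_1^2)\dd\xi)$. Then $\psi_j\to\psi$ and $U_j\to U$ in $L^\beta$,
by (B) and \eqref{eq:normU}. Lemma~\ref{lem:contraction} with
$W=\mathbf 1_{[0,R]}$ shows that $L\psi_j\to L\psi$ in $L^\beta(\{r\le R\})$ for
each $R$. Thus each of the three terms of \eqref{eq:primitive} converges in
$L^1_{\rm loc}(\R^n\times[0,\infty))$, and the identity passes to the limit.
\end{proof}

\section{A Cram\'er-Rao type inequality}\label{sec:CR}

\subsection{The general inequality}

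Let $\chi:[0,\infty)\to(0,\infty)$ be nonincreasing, Lipschitz and piecewise
$C^1$. If $T(s)=s\,\chi(|s|)$ is nondecreasing, we call $T$ a \emph{shrinkage
estimator}. The basic example is $T(s)=s$. As in \cite{bercher}, the exponent
$k$ and the entropic index $q$ are linked by $q=\frac1\alpha+\frac1k$, so that
$q=1$ corresponds to $k=\beta$.

\begin{thm}\label{thm:CR}
Let $k\ge1$, let $\psi\in L^{kq}(\R^n)$ be admissible, and let $T$ be a shrinkage
estimator. If the two integrals on the right are finite, then
\begin{equation}\label{eq:CR}
\int T'(x_1)|\psi|^{kq}\dd x\ \le\ kq\,A^{n+2}
\left(4\pi^2\int x_1^2\,\chi(|x_1|)^\alpha|\psi|^k\dd x
\int\xi_1^2\,|\hat\psi|^\alpha\dd\xi\right)^{\frac1\alpha}.
\end{equation}
\end{thm}

\begin{proof}
Put $p=kq=1+k/\alpha$, and let $\Phi(x,\tau)$ be the right side of
\eqref{eq:primitive}. For almost every $x$, this is a locally absolutely
continuous function of $\tau$, with $\Phi(x,0)=\psi(x)$ and
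$\partial_\tau\Phi=-U$. Since $\Phi=L\psi$ almost everywhere,
Lemma~\ref{lem:contraction} gives
\begin{equation}\label{eq:normPhi}
\iint\chi(r)^\alpha|\Phi|^k\dd x\dd\tau
\le2\pi\int s^2\chi(|s|)^\alpha|\psi|^k\dd x<\infty .
\end{equation}
As $T$ is nondecreasing, $\chi(r)\ge\chi(1)/r$ for $r\ge1$. Since $\alpha\le2$,
this gives $\int_0^\infty\chi(r)^\alpha\dd\tau=\infty$. It then follows from
\eqref{eq:normPhi} that $\liminf_{\tau\to\infty}|\Phi(x,\tau)|=0$ for almost
every $x$. Integrating $-\partial_\tau\big(\chi(r)|\Phi|^p\big)$ from $0$ to
points $\tau_j\to\infty$ along which $\Phi\to0$, we find
\begin{equation}\label{eq:pointwise}
\chi(|s|)|\psi(x)|^p\le\int_0^\infty\frac{|\chi'(r)|}{2\pi r}|\Phi|^p\dd\tau
+p\int_0^\infty\chi(r)|\Phi|^{k/\alpha}|U|\dd\tau .
\end{equation}

We now integrate in $x$. By Lemma~\ref{lem:contraction}, the first term on the
right contributes at most $\int|s|\,|\chi'(|s|)|\,|\psi|^p\dd x$. Since
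\[
T'(s)=\chi(|s|)-|s|\,|\chi'(|s|)|\ge0 ,
\]
this last integral is at most $\chi(0)\int|\psi|^p\dd x<\infty$, and we may
subtract it from both sides. H\"older's inequality applied to the remaining term
gives
\[
\int T'(s)|\psi|^p\dd x\le
p\Big(\iint\chi(r)^\alpha|\Phi|^k\dd x\dd\tau\Big)^{\frac1\alpha}\|U\|_{L^\beta}.
\]
We conclude by \eqref{eq:normPhi} and \eqref{eq:normU}.
\end{proof}

\subsection{Two consequences}

\subsubsection{Case of the identity estimator}

\begin{cor}\label{cor:q}
For $k\ge1$, $q=\frac1\alpha+\frac1k$ and every admissible $\psi\in L^{kq}(\R^n)$,
\begin{equation}\label{eq:q}
\int\|x\|_2^2\,|\psi|^k\dd x\int\|\xi\|_2^2\,|\hat\psi|^\alpha\dd\xi\ \ge\
\frac{n^2}{4\pi^2}\left(\frac{1}{kq\,A^{n+2}}\int|\psi|^{kq}\dd x\right)^{\alpha}.
\end{equation}
\end{cor}

\begin{proof}
Let $u_i=\int x_i^2|\psi|^k\dd x$ and $v_i=\int\xi_i^2|\hat\psi|^\alpha\dd\xi$.
These numbers are positive, and we may assume them finite. Theorem~\ref{thm:CR}
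with $\chi=1$, applied in the $i$-th coordinate, bounds each $u_iv_i$ from below.
It remains to use the Cauchy-Schwarz inequality
$\sum u_i\sum v_i\ge\big(\sum\sqrt{u_iv_i}\big)^2$.
\end{proof}

For $\alpha=2$, \eqref{eq:q} is the first relation of \cite[Corollary 4]{bercher}
for second moments, which generalized $q$-Gaussians saturate in the range of $q$
given there. We will see that \eqref{eq:q} is also sharp for $q=1$, whatever
$\alpha$.

\subsubsection{Case of conjugate escort orders}

\begin{cor}\label{cor:conj}
Let $\psi$ be admissible, and suppose that
$J=4\pi^2\alpha\beta\,\rho^{-\alpha}\Ep[\xi_1^2]$ is finite. Then every shrinkage
estimator satisfies
\begin{equation}\label{eq:conj}
\Ex\big[x_1^2\,\chi(|x_1|)^\alpha\big]\;J\ \ge\ \Ex\big[T'(x_1)\big]^\alpha .
\end{equation}
\end{cor}

\begin{proof}
We may assume that the left side is finite. Take $k=\beta$ in \eqref{eq:CR},
divide by $\|\psi\|_{L^\beta}^\beta$, and raise to the power $\alpha$. The norms
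and the factor $A^{n\alpha}$ combine into $\rho^{-\alpha}$, because
$\alpha\beta=\alpha+\beta$. Finally
$(\beta A^2)^\alpha=\alpha\beta^{\alpha-\alpha/\beta}=\alpha\beta$.
\end{proof}

In the translation family generated by the escort density of $x_1$, the number
$\Ex[T'(x_1)]$ is one plus the derivative of the bias of $T$ at the origin. So
\eqref{eq:conj} has the form of a Cram\'er-Rao bound, with the momentum quantity
$J$ in place of the Fisher information.

\section{The sharp uncertainty relation}\label{sec:sharp}

\begin{thm}\label{thm:main}
Let $n\ge1$ and $1<\alpha\le2$.
\begin{itemize}
\item[(a)] Every admissible $\psi$ satisfies \eqref{eq:main}. Equality holds if
and only if $\psi(x)=c\,e^{-\gamma\|x\|_2^2}$ with $c\in\mathbb{C}\setminus\{0\}$
and $\gamma>0$.
\item[(b)] If the two escort distributions have finite covariance matrices
$\Sigma_x$ and $\Sigma_\xi$, then, in the sense of quadratic forms,
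\[
\Sigma_x\ \ge\ \frac{\rho^\alpha}{4\pi^2\alpha\beta}\,\Sigma_\xi^{-1}.
\]
\item[(c)] If $\beta>2+4/n$, then for each $\rho_0\in(0,1]$ there are Schwartz
functions $\psi_j$ such that $\rho[\psi_j]\to\rho_0$ and the ratio of the two
sides of \eqref{eq:main} tends to $1$. In particular, for these $\beta$ the
exponent of $\rho$ cannot be lowered, even with a smaller positive constant.
\end{itemize}
\end{thm}

\begin{proof}
(a) We may assume that the moments are finite. Corollary~\ref{cor:conj} with
$\chi=1$ gives
\begin{equation}\label{eq:coordinate}
\Ex[x_i^2]\,\Ep[\xi_i^2]\ge\frac{\rho^\alpha}{4\pi^2\alpha\beta},\qquad i=1,\dots,n,
\end{equation}
and \eqref{eq:main} follows by the Cauchy-Schwarz inequality. For
$\psi=\hat\psi=e^{-\pi\|.\|_2^2}$ we have $\rho=1$, and the two moments in
\eqref{eq:main} are $n/(2\pi\beta)$ and $n/(2\pi\alpha)$. So equality holds for
this function, and hence for its multiples and dilates.

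Conversely, suppose that equality holds. For $\alpha=2$ the conclusion is
classical \cite{folland}, so let $\alpha<2$. Each of the inequalities
\eqref{eq:coordinate} is then an equality. For $i=1$, the last step in the proof
of Theorem~\ref{thm:CR} shows that both inequalities in \eqref{eq:normU} are
equalities. By Lemma~\ref{lem:contraction}, $\hat\psi$ is even in its first
variable, so $L\hat\psi=\hat\psi(r,z)$. By (L), this function agrees almost
everywhere with a Gaussian on $\R^{n+2}$. That Gaussian is invariant under
rotations of $(s,w)$, so $\hat\psi$ agrees almost everywhere with its restriction
to $w=0$. Thus $\hat\psi$ is a Gaussian. The same argument shows that it is even
in each variable, whence $\psi=c\exp(-\sum\gamma_ix_i^2)$ with $\gamma_i>0$.
Equality in the Cauchy-Schwarz inequality requires the ratio
$\Ex[x_i^2]/\Ep[\xi_i^2]$, which is proportional to $\gamma_i^{-2}$, to be
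independent of $i$.

(b) Translations and modulations of $\psi$ preserve $\rho$, so we may suppose
that both distributions are centered. Let $u,v\in\R^n$ with $u.v=1$. Let $M$ be
a matrix whose first row is $u$ and whose other rows form a basis of $v^\perp$.
It is invertible, and $Mv=e_1$. The change of variables $x'=Mx$,
$\xi'=M^{-T}\xi$ preserves $\rho$, and gives $x_1'=u.x$ and $\xi_1'=v.\xi$. By
\eqref{eq:coordinate},
\[
(u.\Sigma_xu)(v.\Sigma_\xi v)\ge\frac{\rho^\alpha}{4\pi^2\alpha\beta}.
\]
The choice $v=\Sigma_\xi^{-1}u/(u.\Sigma_\xi^{-1}u)$ proves (b).

(c) We add to a Gaussian a narrow peak in momentum, with a rapidly oscillating
phase. Let $G(\xi)=e^{-\pi\|\xi\|_2^2}$, choose $a\ge0$ with
$(1+a^\alpha)^{-1}=\rho_0^\alpha$, and set
\[
\hat\psi=G+a\,h,\qquad h(\xi)=\delta^{-n/\alpha}e^{-\pi\lambda\|\xi\|_2^2},
\qquad\lambda=\delta^{-2}+it .
\]
Whatever $t$, we have $|h(\xi)|=\delta^{-n/\alpha}G(\xi/\delta)$. Hence
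$\|h\|_{L^\alpha}=\|G\|_{L^\alpha}$ and
$\int\|\xi\|_2^2|h|^\alpha\dd\xi=O(\delta^2)$. As $\delta\to0$, the $L^\alpha$
norm of $G$ inside the ball of radius $\sqrt\delta$ tends to zero, and so does
that of $h$ outside this ball. Therefore, uniformly in $t$,
\[
\|\hat\psi\|_{L^\alpha}^\alpha\to(1+a^\alpha)\|G\|_{L^\alpha}^\alpha,\qquad
\Ep\big[\|\xi\|_2^2\big]\to\frac{n}{2\pi\alpha}\,\rho_0^\alpha .
\]
On the position side,
$|\check h(x)|=\delta^{-n/\alpha}|\lambda|^{-n/2}
\exp\big(-\pi\|x\|_2^2/(\delta|\lambda|)^2\big)$. For fixed $\delta$ and
$t\to\infty$, this gives
\[
\int(1+\|x\|_2^2)\,|\check h|^\beta\dd x=O\big(t^{\,n+2-n\beta/2}\big),
\]
which tends to zero since $\beta>2+4/n$. Choose $t=t(\delta)$ so that this
integral is at most $\delta$. Then $\psi\to G$ in
$L^\beta((1+\|x\|_2^2)\dd x)$ as $\delta\to0$. It follows that
$\Ex[\|x\|_2^2]\to n/(2\pi\beta)$ and $\rho\to\rho_0$, which proves (c).
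\end{proof}

\section{The optimal constant for the moments of orders $\alpha$ and $\beta$}
\label{sec:constant}

Let $\kappa_n(\alpha)$ be the largest number such that
\[
\Pi[\psi]\ \ge\ \kappa_n(\alpha)\,\frac{n}{2\pi\sqrt{\alpha\beta}}\,\rho[\psi]
\]
for all admissible $\psi$ on $\R^n$, with $\Pi$ as in \eqref{eq:bercher}. Put
\[
\ell_\alpha=\max\left\{\Big(\frac2\beta\Big)^{\frac\alpha2},\
\sqrt{\frac2\pi}\Big(1-\frac1{2\beta}\Big)\right\},\qquad
\nu_\alpha=E[|Z|^\alpha]^{\frac1\alpha}E[|Z|^\beta]^{\frac1\beta}.
\]

\begin{thm}\label{thm:kappa}
For $1<\alpha<2$ and $n\ge1$,
\begin{equation}\label{eq:kappa}
\sqrt{\alpha-1}\ <\ \ell_\alpha\ \le\ \kappa_n(\alpha)\ \le\ \nu_\alpha .
\end{equation}
Moreover, $\kappa_n(\alpha)\to\sqrt{2/\pi}$ as $\alpha\to1$ with $n$ fixed, and
$\kappa_n(\alpha)\to\nu_\alpha$ as $n\to\infty$ with $\alpha$ fixed.
\end{thm}

All our test functions will be Schwartz functions, so the theorem is unchanged
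if $\psi$ is required to lie in $L^2$, as in \cite{bercher}. We need two
auxiliary results. The first one reaches a position moment of order less than
$2$ by means of nonlinear estimators. It improves both the constant and the
power of $\rho$ in \eqref{eq:bercher}.

\begin{prop}\label{prop:lower}
Every admissible $\psi$ satisfies
$\displaystyle\Pi[\psi]\ge\ell_\alpha\,\frac{n}{2\pi\sqrt{\alpha\beta}}\,\rho^{\alpha/2}$.
\end{prop}

\begin{proof}
We may assume $\Pi[\psi]<\infty$. Let $m_i=\Ex[|x_i|^\alpha]^{1/\alpha}$. By
H\"older's inequality for vectors, and since $\beta\ge2$, we have
$\Pi[\psi]\ge\sum_im_i\,\Ep[\xi_i^2]^{1/2}$. The coordinates play the same role,
so it suffices to prove that $m_1\sqrt J\ge\ell_\alpha$, with $J$ as in
Corollary~\ref{cor:conj}. After a dilation, we may take $J=1$.

First let $\gamma=2/\beta\le1$ and $\chi(r)=\max(r,\varepsilon)^{\gamma-1}$.
Then $T'(s)\ge\gamma\chi(|s|)$ and $s^2\chi(|s|)^\alpha\le|s|^\alpha$. We apply
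\eqref{eq:conj}, let $\varepsilon\to0$ by monotone convergence, and use Jensen's
inequality:
\[
m_1\ge\gamma\,\Ex\big[|x_1|^{\gamma-1}\big]\ge\gamma\,m_1^{\gamma-1}.
\]
Since $2-\gamma=2/\alpha$, this gives $m_1\ge\gamma^{\alpha/2}$.

Next we take for $T$ the solution of Stein's equation \cite{stein} for the test
function $|s|$. With $\mu=\sqrt{2/\pi}$, it is the odd function given for
$s\ge0$ by
\[
T(s)=\mu\int_0^\infty(1-e^{-st})\,e^{-t^2/2}\dd t,\qquad
\chi(s)=\mu\int_0^\infty\!\!\int_0^te^{-su}\dd u\;e^{-t^2/2}\dd t .
\]
These formulas show that $T$ is a shrinkage estimator, with $|T|\le1$ and
$\chi\le\chi(0)=\mu$. The identity $\int_0^\infty(s+t)e^{-st-t^2/2}\dd t=1$ gives
$T'(s)=sT(s)+\mu-|s|$ on $\R$. Define $y\ge0$ by $\Ex[x_1T(x_1)]=\mu y$. Since
$s^2\chi(|s|)^\alpha\le\mu^{\alpha-1}sT(s)$, inequality \eqref{eq:conj} yields
\[
\mu y+\mu-\Ex[|x_1|]\le\mu\,y^{1/\alpha}.
\]
The maximum of $y^{1/\alpha}-y$ is $1/(\beta\alpha^{\beta-1})$, and
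$\alpha^{\beta-1}=(1+\frac1{\beta-1})^{\beta-1}\ge2$. Hence
$m_1\ge\Ex[|x_1|]\ge\mu\big(1-\frac1{2\beta}\big)$.
\end{proof}

The second result is a concentration estimate in high dimension. Let
$c_*=\nu_\alpha/(2\pi\sqrt{\alpha\beta})$, which is the value of $\Pi[\psi]/n$
for $\psi=e^{-\pi\|x\|_2^2}$.

\begin{lem}\label{lem:conc}
Let $1<\alpha<2$ and $0<c<c_*$. There is a $\delta>0$, independent of $n$, with
the following property. If $R,S>0$, $RS\le cn$, and $g\in L^\alpha(\R^n)$
vanishes for $\|\xi\|_\beta>S$, then
\[
\big\|\mathbf 1_{\{\|x\|_\alpha\le R\}}\,\check g\big\|_{L^\beta}
\le e^{-\delta n}A^n\|g\|_{L^\alpha}.
\]
\end{lem}

\begin{proof}
Fix $c_1\in(c,c_*)$. On the real line, let $a(x)=|x|^\alpha/\alpha$ and
$b(\xi)=|\xi|^\beta/\beta$. We claim that for some $\varepsilon>0$ and all
$g\in L^\alpha(\R)$,
\begin{equation}\label{eq:oned}
\|e^{-\varepsilon a}\check g\|_{L^\beta}\le
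A\,e^{-\varepsilon c_1}\|e^{\varepsilon b}g\|_{L^\alpha}.
\end{equation}

Otherwise \eqref{eq:oned} fails along a sequence $\varepsilon_j\to0$, for
functions $g_j$ with $\|g_j\|_{L^\alpha}=1$. Then
$Ae^{-\varepsilon_jc_1}<\|\check g_j\|_{L^\beta}\le A$, and the escort
distributions of $\check g_j$ and $g_j$ satisfy
\[
\Ex\big[e^{-\beta\varepsilon_ja}\big]^{\frac1\beta}>
e^{-\varepsilon_jc_1}\Ep\big[e^{\alpha\varepsilon_jb}\big]^{\frac1\alpha}.
\]
This remains true with $a_N=\min(a,N)$ and $b_N=\min(b,N)$ in place of $a$ and
$b$. Taking logarithms and expanding in $\varepsilon_j$, we get for each fixed
$N$
\begin{equation}\label{eq:trunc}
\Ex[a_N]+\Ep[b_N]\le c_1+o(1).
\end{equation}
By (C) and (B), there are Gaussians $G_j$ with $\|g_j-G_j\|_{L^\alpha}\to0$ and
$\|\check g_j-\check G_j\|_{L^\beta}\to0$. The corresponding escort densities
differ by $o(1)$ in $L^1$, so \eqref{eq:trunc} also holds for $G_j$. The escort
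distributions of $\check G_j$ and $G_j$ are normal, and their standard deviations
satisfy $\sigma_j\sigma_j'=1/(2\pi\sqrt{\alpha\beta})$. Centering a normal
variable can only decrease the mean of a nondecreasing function of its modulus.
Hence
\[
E[a_N(\sigma_jZ)]+E[b_N(\sigma_j'Z)]\le c_1+o(1).
\]
Taking $N>c_1$ shows that $\sigma_j$ and $\sigma_j'$ are bounded. Along a
subsequence they converge, say to $\sigma$ and $\sigma'$. Letting $j\to\infty$
and then $N\to\infty$, and using Young's inequality, we reach the contradiction
\[
c_1\ge\frac{\sigma^\alpha E[|Z|^\alpha]}{\alpha}
+\frac{(\sigma')^\beta E[|Z|^\beta]}{\beta}\ge\sigma\sigma'\nu_\alpha=c_* .
\]
This proves \eqref{eq:oned}.

Since $\alpha\le\beta$, Minkowski's integral inequality allows us to apply
\eqref{eq:oned} in one variable after another, as in \cite{beckner}. For $g$ as
in the statement, we obtain
\[
\big\|\mathbf 1_{\{\|x\|_\alpha\le R\}}\check g\big\|_{L^\beta}\le
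A^n\exp\Big(\varepsilon\Big(\frac{R^\alpha}{\alpha}+\frac{S^\beta}{\beta}-c_1n\Big)\Big)
\|g\|_{L^\alpha}.
\]
A dilation of $g$ changes neither $RS$ nor the ratio of the two norms, so we may
assume $R^\alpha=S^\beta=RS$. The lemma follows with
$\delta=\varepsilon(c_1-c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
By Bernoulli's inequality,
$(2/\beta)^\alpha=\big(1-\frac{2-\alpha}{\alpha}\big)^\alpha>\alpha-1$. The second
inequality in \eqref{eq:kappa} follows from Proposition~\ref{prop:lower}, since
$\rho^{\alpha/2}\ge\rho$. The third is obtained with $\psi=e^{-\pi\|x\|_2^2}$.

\emph{The limit $\alpha\to1$.} Since $\ell_\alpha\to\sqrt{2/\pi}$, only an upper
bound is needed. Let $g$ be a smooth even probability density supported in
$[-1,1]$, with variance $v$, and take $\hat\psi(\xi)=\prod_ig(\xi_i)$. Then
$\Ep[\|\xi\|_\beta^\beta]\le n$. As $\alpha\to1$, each of $A$,
$\|g\|_{L^\alpha}$ and $\|\check g\|_{L^\beta}$ tends to $1$, so $\rho\to1$. The
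Schwartz function $\check g$ satisfies $|\check g(x)|<1$ for $x\ne0$ and
$\check g(x)=1-2\pi^2vx^2+O(x^4)$. By Laplace's method, the law of
$2\pi\sqrt{v\beta}\,x_i$ under the escort distribution converges to that of $Z$,
with all its moments. Therefore
\[
\limsup_{\alpha\to1}\kappa_n(\alpha)\le E[|Z|]/\sqrt v=\sqrt{2/(\pi v)},
\]
and $v$ can be taken arbitrarily close to $1$.

\emph{The limit $n\to\infty$.} Fix $c\in(0,c_*)$, and $\eta\in(0,1)$ so small
that $\ell_\alpha\eta^{\alpha/2-1}\ge\nu_\alpha$. With $\delta$ from
Lemma~\ref{lem:conc}, let $n$ be so large that $e^{-\delta n}\le\eta^3$. We show
that every admissible $\psi$ satisfies
\begin{equation}\label{eq:goal}
\Pi[\psi]\ge(1-\eta)^2\,cn\,\rho .
\end{equation}
If $\rho\le\eta$, this follows from Proposition~\ref{prop:lower}.

Suppose that $\rho>\eta$. Let $X=\|x\|_\alpha$ and $Y=\|\xi\|_\beta$, each under
its own escort distribution, and let $F(S)=\Pr(X\le cn/S)$. Split $\hat\psi$
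according to whether $\|\xi\|_\beta\le S$ or not. Applying Lemma~\ref{lem:conc}
to the first part and (B) to the second, we find
\[
\rho\,F(S)^{\frac1\beta}\le\eta^3+\Pr(Y>S)^{\frac1\alpha}.
\]
If $F(S)\ge\eta$, the left side is at least $\eta^2$, so that
$\Pr(Y>S)^{1/\alpha}\ge(1-\eta)\rho F(S)^{1/\beta}$. Since $\alpha\le\beta$, we
deduce that for all $S>0$
\[
\Pr(Y>S)\ge(1-\eta)^\beta\rho^\beta\,(F(S)-\eta)_+ .
\]
The law of $X$ has no atom, so there is an event $\Omega=\{X>t_0\}$ of
probability $1-\eta$, and $(F(S)-\eta)_+=\Pr(\Omega\cap\{cn/X\ge S\})$.
Integration against $\beta S^{\beta-1}\dd S$ gives
\[
\Ep[Y^\beta]^{\frac1\beta}\ge(1-\eta)\,\rho\,cn\;
\Ex\big[X^{-\beta}\mathbf 1_\Omega\big]^{\frac1\beta}.
\]
By H\"older's inequality,
$\Ex[X^\alpha]^{1/\alpha}\Ex[X^{-\beta}\mathbf 1_\Omega]^{1/\beta}\ge1-\eta$, and
\eqref{eq:goal} follows. Thus
$\liminf_n\kappa_n(\alpha)\ge(1-\eta)^2\nu_\alpha\,c/c_*$. It remains to let
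$\eta\to0$ and $c\to c_*$.
\end{proof}

\section{Conclusions}

The loss in the escort uncertainty relations of \cite{bercher} comes from
combining inequalities whose extremal functions differ. After a lifting to
dimension $n+2$, the same Gaussian saturates every step. For conjugate escort
orders and second moments, this gives a sharp relation and a characterization of
Gaussian wave functions, for all $1<\alpha\le2$. For the original moments of
orders $\alpha$ and $\beta$, with $q=1$, we have found how far the constant can
be raised in two regimes. In fixed dimension, the possible gain is equivalent to
$\sqrt{2\beta/\pi}$ as $\beta\to\infty$. For fixed $\alpha$, the optimal constant
is equivalent to the Gaussian value as $n\to\infty$.

Several questions remain open. We have not determined $\kappa_n(\alpha)$ for
given $n$ and $\alpha<2$, nor the optimal constant in \eqref{eq:q} when both
$q\ne1$ and $\alpha<2$. The example in Theorem~\ref{thm:main}(c) leaves open the
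best dependence on $\rho$ for $2<\beta\le2+4/n$. Finally, one may ask whether the
quantity $J$ of Corollary~\ref{cor:conj} dominates the Fisher information of the
escort distribution of $x_1$, as it does for $\alpha=2$.

\end{document}
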